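# On the Gains of KV Cache Merging: Exact Budget Exponents for Repeated Tokens under Gaussian Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Judged pair by pair, repeated tokens in a key–value (KV) cache look unmergeable, because context and rotary embeddings keep their keys apart. We show that large gaps can instead be the source of merging's advantage. We consider one head with Gaussian queries, and require a merge to preserve both output and attention mass, as it must if arbitrary tokens may follow. For every cache, a key subspace can be replaced by biases when tokens attended by the same query have nearly orthogonal components in it. A quantitative converse constrains all merges. We then find the optimal budgets, up to $n^{o(1)}$, for $n$ copies of a token whose keys are stationary, have squared norm $O(\log n)$ and decorrelate scale by scale. This covers RoPE with base $n$, centred isotropic queries and sufficiently large head dimension. If $\sigma(\Delta)$ is the key gap at distance $\Delta$, fixed-key merging needs $\min\{n,\min_\Delta (n/\Delta)e^{\sigma(\Delta)^2/4}\}$ slots, which random eviction already attains. When a unique scale $\Delta_*$ attains a minimum polynomially below $n$, unrestricted merging needs exactly $n/\Delta_*$. With equal energy in all rotary planes, it needs $n^{o(1)}$ slots below the threshold $\sigma^2=4\log n$ for distant copies, and $n^{1-o(1)}$ above it. In that setting, every merge that beats the eviction exponent without lengthening keys fails under any fixed isotropic query drift.

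## 1 Introduction

Repetition is the most natural reason to merge cache entries instead of evicting them. Yet Anonymous (2026) find that even verbatim repeats have well-separated keys in rotary models. They show that routing one token into another removes only a fraction $e^{-\sigma^2}$ of the squared coefficient error, where $\sigma$ is the key gap under the query covariance. Their own operator keeps keys fixed and fits values and biases, and its gain does not transfer reliably to held-out data.

This leaves open whether the obstacle belongs to the cache or to the operators. An optimal merge need not route tokens in pairs, and its keys need not appear in the cache. We ask *how many slots the best possible merge needs, which of its freedoms accounts for the saving, and what that saving costs when queries drift.* We work in the same Gaussian query model, and require the attention mass to be preserved throughout.

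**Contributions.**

1. **A criterion for arbitrary caches** (§4). What matters is the *overlap* between key components of two tokens attended by one query. Small overlap lets us delete those components, whatever their length. Conversely, an accurate merge forces small overlap in every subspace that its slots cannot cover.
2. **A limit on fixed keys** (§5). For equal-norm keys and centred queries, attention entropy gives a lower bound on the budget. It holds in every dimension, for all values and biases.
3. **Exact exponents for repetition** (§6). For stationary keys that decorrelate scale by scale, we compute the budget exponents from the gap curve. Fixed-key merging ties with random eviction. When the optimal scale $\Delta_*$ is unique and eviction compresses polynomially, moving keys saves exactly a factor $e^{\sigma(\Delta_*)^2/4}n^{o(1)}$. The lower bound allows arbitrary real keys, values and biases.
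4. **The cost under drift** (§7). For every cache, a merge with few slots and short keys falls behind the true mass when queries spread out. For RoPE with equal energies, the shortfall of such a merge is a fixed power of its gain.

## 2 Related work

**Eviction.** Discrepancy theory gives nearly optimal worst-case subsets for bounded queries (Liberty et al., 2026), and Chen et al. (2026) give related space bounds. Haverbeck et al. (2026) characterise minimax risk over families of caches and query laws, with upper bounds attained by reweighting. Those results concern the hardest member of a family. We compare operator classes on one explicit cache. Our eviction bound uses the importance-sampling argument of Chatterjee and Diaconis (2018).

**Merging.** Attention Matching (Zweiger et al., 2026) fits both output and mass, and we adopt that requirement. Ji et al. (2027) learn query-dependent corrections for merged slots. The closest work is Anonymous (2026), from which we take the Gaussian gap, the distinction between fixed and moved keys, and the questions about repetition and drift. To our knowledge, optimal merging budgets were not known in that model.

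**Freezing.** Rotary logits of a repeated token form a multiscale Gaussian field. Freezing in such fields is classical (Derrida, 1985; Kahane, 1985; Carpentier and Le Doussal, 2001; Bovier and Kurkova, 2004), and two-sample overlaps are the standard diagnostic. Our eviction exponent is the entropy deficit that this theory predicts. Giorlandino and Goldt (2025) apply the random energy model to attention, and Park (2026) studies retrieval among hierarchical Gaussian distractors. What we add is the connection to compression, including lower bounds against all merges.

## 3 Setup

For queries $\mathcal N(\mu,\Sigma_q)$, replace each key $k$ by $\Sigma_q^{1/2}k/\sqrt d$ and give it the bias $\mu\cdot k/\sqrt d$. We may then assume $q\sim\gamma=\mathcal N(0,I)$. A cache consists of $n$ triples $(k_i,b_i,v_i)$ with $|v_i|\le1$. Write

$$Z(q)=\sum_i e^{b_i+q\cdot k_i},\qquad a_i=\frac{e^{b_i+q\cdot k_i}}{Z},\qquad o=\sum_i a_iv_i,\qquad \bar k=\sum_i a_ik_i=\nabla\log Z .$$

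The key gap between tokens $i$ and $j$ is $|k_i-k_j|$.

A **free merge** is any list of $m$ triples, with no bounds on its parameters. Hats denote its quantities. A **fixed-key merge** takes its keys from the cache. This includes value-only merging and mass compensation. **Random eviction** draws $m$ tokens uniformly and independently, and gives each the additional bias $\log(n/m)$. The **error** of a merge is

$$\mathbb E\min\{1,|\log(\hat Z/Z)|\}+\mathbb E\min\{1,|\hat o-o|\},$$

and the first term is its **mass error**. Up to constants, the error equals the expected output error, capped at 1, after the worst single token is appended to both caches (Appendix A).

Draw $q$, then draw tokens $i,i'$ independently from $a(q)$. Let $\pi_i=\mathbb Ea_i(q)$, let $I=I(q;i)$ be the mutual information, and let $H=-\mathbb E\log a_i(q)$ be the mean attention entropy.

Call a probability density $e^{-U}$ *strongly log-concave* if $\nabla^2U\succeq I$. Such a law $\nu$ satisfies the following inequalities (Bakry et al., 2014):

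- Poincaré: $\operatorname{Var}_\nu\phi\le\mathbb E_\nu|\nabla\phi|^2$.
- Log-Sobolev: $\mathrm{KL}(\nu'\|\nu)\le\frac12\mathbb E_{\nu'}|\nabla\log(d\nu'/d\nu)|^2$.
- Concentration: $\mathbb E_\nu e^{\phi-\mathbb E_\nu\phi}\le e^{\ell^2/2}$ for $\ell$-Lipschitz $\phi$.

**Lemma 1** (The query given the token). *The law $\nu_i$ of $q$ given $i$ is strongly log-concave, with mean $k_i-\mathbb E[\bar k\mid i]$. Moreover,*

$$2I\le\mathbb E[q\cdot k_i]=\mathbb E|k_i|^2-\mathbb E|\bar k|^2 .$$

## 4 Which key directions can be merged away

Let $\Pi$ be an orthogonal projection, and split each key as $k_i=z_i+y_i$ with $y_i=\Pi k_i$. Define the **overlap**

$$R=\mathbb E\,|y_i\cdot y_{i'}| .$$

In this section $C$ is an absolute constant.

**Theorem 1** (Small overlap suffices). *Suppose $|k_i|\le K$ for all $i$, with $K\ge1$. There are biases $\hat b_i$, independent of the values, for which the cache $(z_i,\hat b_i,v_i)$ has error at most $12K\sqrt R$.*

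Tokens with the same $z_i$ then merge exactly, by adding their masses and averaging their values with those masses as weights. The components $y_i$ need not be short. If they are mutually orthogonal with length $\ell$, then $R=\ell^2\,\mathbb E\sum_i a_i^2$. Diffuse attention can make this tiny although every gap is at least $\sqrt2\,\ell$.

**Theorem 2** (Converse). *Suppose $|k_i|\le K$ for all $i$, with $K^2\ge\log(3n)$. For $W\ge K^2$ and $\theta\in(0,1]$, set*

$$\beta=\sup_{|z|\le KW^2}\mathbb P\big(|z\cdot y_i|>\theta K^2\big).$$

*If some free merge with $m\le n$ slots has mass error at most $\varepsilon$, then*

$$(R/K^2)^2\le C\big(\theta^2+m\beta+\sqrt{\varepsilon+1/W}\,\big).$$

Here $\beta$ is the largest share of attention that one slot can align with inside the subspace. The proof nudges the query along $\pm y_i$. The true mass responds if the overlap is large, and the merged mass can respond only if some slot is aligned with $y_i$.

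**Corollary 1** (Principal directions). *Let $K$ be as in Theorem 2. Suppose a free merge with $m\le n$ slots has mass error at most $\varepsilon\in(0,1)$. Projecting the keys onto the top $\lceil m/\varepsilon^5\rceil$ eigenvectors of $\sum_i\pi_ik_ik_i^\top$, with suitable biases, has error at most $CK^2\varepsilon^{1/8}$ for every choice of values.*

## 5 The limits of fixed-key merging

**Theorem 3** (Entropy bound). *Suppose $b_i=0$ and $|k_i|=K$ for all $i$. Every fixed-key merge with $m$ slots and mass error $\varepsilon$ satisfies, for an absolute constant $C$,*

$$\log m\ \ge\ \log\frac1{\max_i\pi_i}-H-C(1+K^2)\,\varepsilon^{1/4}.$$

When no token is a heavy hitter, the leading term is the logarithm of $n/e^H$: the cache length divided by the effective number of tokens that a query reads. Values do not enter the bound. An accurate merge must reproduce $\bar k$, and with equal norms this fixes the mean attended logit by Lemma 1. Too few retained keys cannot supply logits that large.

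## 6 Exact budgets for repeated tokens

Let $L=\log n$, and let $n\to\infty$. The dimension may depend on $n$. Tokens are now indexed by position $t\in[n]$. From here on, constants may depend on the sequence of caches and on fixed parameters, but not on $n$.

**Definition** (Profile). Suppose the biases vanish and the keys are *stationary*: $k_t\cdot k_u$ is a positive-definite function of $t-u$ on $\mathbb Z$. Suppose $K^2=|k_t|^2=O(L)$. The caches have *profile* $V$, a continuous function on $[0,1]$, if there are orthogonal projections $\Pi_s$, decreasing in $s\in[0,1]$, with the following properties. Write $y_t^s=\Pi_sk_t$ and $z_t^s=k_t-y_t^s$. For each fixed $s$ and $\delta>0$, uniformly over positions,

- **(P1)** $|y_t^s|^2=(V(s)+o(1))L$;
- **(P2)** $|z_t^s-z_u^s|\le Kn^{s-1}|t-u|$;
- **(P3)** $|y_t^s\cdot y_u^s|=O(L^{-4})$ whenever $|t-u|\ge n^{1-s+\delta}$.

The profile is the gap curve on a logarithmic scale. For $0<s<1$, the gap at distance $\Delta=\lceil n^{1-s}\rceil$ satisfies $\sigma(\Delta)^2=(2V(s)+o(1))L$ (Appendix A). We read the endpoints by continuity.

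**Proposition 1** (RoPE). *Let $\psi\ge0$ have bounded variation on $[0,1]$. Take a key with squared norm $(L/F)\psi(j/F)$ in rotary plane $j=0,\dots,F-1$, and place copies at positions $1,\dots,n$. Optionally add contextual components of squared norm $\tau L$, orthogonal across positions, in $n$ further coordinates. Suppose the frequencies are either*

- *(a) $\theta_j=n^{-j/F}$, with $F\ge n^\kappa$ for some fixed $\kappa>0$; or*
- *(b) $\theta_j=n^{-(j+U_j)/F}$, with independent uniform $U_j\in[0,1]$ and $F\ge L^{12}$.*

*Then the caches have profile $V(s)=\tau+\int_0^{1-s}\psi$, almost surely in case (b).*

The **exponent** of a class of merges is the infimum of those $a$ for which it achieves error tending to zero with $O(n^a)$ slots. Set

$$\Phi(s)=s+\tfrac12V(s),\qquad \alpha=\min\Big\{1,\min_{s\in[0,1]}\Phi(s)\Big\}.$$

**Theorem 4** (Exact budgets). *Consider caches with profile $V$ and any values of norm at most 1.*

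1. *Random eviction and fixed-key merging both have exponent $\alpha$.*
2. *If $\alpha<1$ and $\Phi$ has a unique minimiser $s_*$, free merging has exponent $s_*$.*
3. *If $\Phi>1$ on $[0,1)$, free merging has exponent $1$.*

*The lower bounds hold even if only the mass error is required to vanish.*

At scale $s$ there are $n^s$ intervals. Eviction needs $n^{V(s)/2}$ tokens from each one to average out its fast logit fluctuations. A free merge deletes the fast key components and keeps one slot per interval. In case 2 the saving is therefore

$$n^{\alpha-s_*}=n^{V(s_*)/2}=e^{\sigma(\Delta_*)^2/4}\,n^{o(1)},\qquad \Delta_*=n^{1-s_*}.$$

The proof shows that the overlap of $\Pi_s$ vanishes for $s>s_*$ and has order $L$ for $s<s_*$. Theorem 1 gives the upper bound on one side, and Theorem 2 gives the lower bound on the other.

**An all-or-nothing transition.** For constant $\psi$, the function $\Phi$ is affine. Distant copies have squared gap $\sigma^2=2V(0)L$ to leading order, so $\Phi(0)=\sigma^2/(4\log n)$. Table 1 lists the outcome, together with a profile that has an intermediate optimum.

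*Table 1: Budget exponents for the rotary caches of Proposition 1.*

| energy profile | random eviction | fixed keys | free keys |
|---|---|---|---|
| constant $\psi$, $\sigma^2=4a\log n$, $a<1$ | $a$ | $a$ | $0$ |
| constant $\psi$, $\sigma^2=4a\log n$, $a>1$ | $1$ | $1$ | $1$ |
| $\psi(u)=4u$, $\tau=0$ | $3/4$ | $3/4$ | $1/2$ |

In the first row with $\tau>0$, every pairwise gap diverges, so the routing fraction $e^{-\sigma^2}$ tends to zero for every pair. Nevertheless, $n^{o(1)}$ slots reproduce the whole cache.

## 7 Calibration transfer

Let the query mean drift by an independent vector $\mathcal N(0,\eta^2I)$, unknown at compression time. A logit gap of standard deviation $\sigma$ then has its mean shifted by $\eta\sigma$ in root mean square. The new query is distributed as $\lambda q$, where $\lambda=\sqrt{1+\eta^2}$.

**Proposition 2** (Mass lost to drift). *For every cache, and every merge with $m$ slots and keys of norm at most $r$,*

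$$\mathbb E\log\frac{Z(\lambda q)}{\hat Z(\lambda q)}-\mathbb E\log\frac{Z(q)}{\hat Z(q)}\ \ge\ (\lambda-1)\big(2I-r\sqrt{2\log m}\big).$$

**Corollary 2.** *Take the first row of Table 1 and fix $\eta>0$. Suppose merges with at most $n^{\alpha'+o(1)}$ slots, $\alpha'<\alpha$, have vanishing mass error and keys no longer than the originals. With probability tending to one, they underestimate the drifted mass by a factor of at least*

$$n^{2(\lambda-1)(\alpha-\sqrt{\alpha\alpha'})-o(1)}.$$

The norm condition covers key averaging and the projections of Theorem 1. For $\alpha'=0$, the factor is the gain over eviction raised to the power $2(\lambda-1)\approx\eta^2$. Such a merge saves slots by converting key variance into a bias, and the correct bias depends on the spread of the queries.

## 8 Discussion and conclusion

The pairwise ceiling $e^{-\sigma^2}$ is correct for a single route, but it does not bound what a group of tokens can achieve. The overlap $R$ can be estimated from the attention rows and keys that a compressor already has. Whether it predicts useful merges in trained models is untested.

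**Limitations.** All results concern one head and Gaussian queries. The lower bounds rely on preserving mass, and say nothing about a block that will never be read alongside other tokens. Theorem 4 is asymptotic and requires stationarity and decorrelation. It gives no numerical guarantee at a fixed dimension such as 128, and it leaves the free exponent open when the optimal scale is tied, including at $\sigma^2=4\log n$. For general caches, Corollary 1 controls the number of key directions but does not determine the number of slots. Slots with query-dependent corrections lie outside our classes.

**Conclusion.** In the model of §6, fitting values and biases cannot improve on the exponent of random eviction. Moving keys can, by a factor exponential in the squared gap at the scale where attention freezes. With equal rotary energies and keys no longer than the originals, that gain depends on accurate calibration.

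## A Derivations

**Appended tokens (§3).** Fix $q$ and append a token of mass $w\ge0$ and value $|v_0|\le1$. With $p=Z/(Z+w)$ and $\hat p=\hat Z/(\hat Z+w)$, the outputs differ by

$$\hat p(\hat o-o)+(\hat p-p)(o-v_0).$$

Let $T=\sup_w|\hat p-p|=\tanh(|\log(\hat Z/Z)|/4)$. The worst difference is at most $|\hat o-o|+2T$. Taking $w=0$ shows that it is at least $|\hat o-o|$. Taking two opposite unit values $v_0$ shows that it is at least $T$. □

**Lemma 1.** The density of $\nu_i$ is proportional to $\exp(q\cdot k_i-\log Z-|q|^2/2)$, and $\log Z$ is convex. Since $\nabla a_i=a_i(k_i-\bar k)$, Gaussian integration by parts gives $\mathbb E[qa_i]=\mathbb E[a_i(k_i-\bar k)]$. This yields the mean. Pairing with $k_i$ and summing gives

$$\mathbb E[q\cdot k_i]=\mathbb E|k_i|^2-\mathbb E|\bar k|^2=\mathbb E|k_i-\bar k|^2 .$$

By log-Sobolev, $I=\sum_i\pi_i\mathrm{KL}(\nu_i\|\gamma)\le\frac12\mathbb E|k_i-\bar k|^2$. □

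**Theorem 1.** Write $q=(x,g)$ with $g=\Pi q$. Let $f=\log Z$ and $\bar f(x)=\mathbb E_gf$, which is convex. The Jacobian of $o$ in $g$ is $\sum_ia_i(v_i-o)y_i^\top$. Its squared Frobenius norm is at most $4\sum_{i,i'}a_ia_{i'}|y_i\cdot y_{i'}|$. By Poincaré,

$$\mathbb E|o-\mathbb E_go|^2\le4R. \tag{1}$$

Apply (1) with the values $z_i/K$ to get $\mathbb E|\nabla_x(f-\bar f)|^2\le4K^2R$. Also $\mathbb E|\nabla_gf|^2=\mathbb E[y_i\cdot y_{i'}]\le R$. Hence

$$\mathbb E(f-\bar f)^2\le R,\qquad \mathbb E|\nabla(f-\bar f)|^2\le5K^2R. \tag{2}$$

Let $Q_i$ be the probability law proportional to $e^{q\cdot k_i-\bar f(x)}\gamma$. It is strongly log-concave, and $\log(d\nu_i/dQ_i)=\bar f-f+\text{const}$. Since $\sum_i\pi_i\nu_i=\gamma$, log-Sobolev and Pinsker's inequality give

$$\sum_i\pi_i\|\nu_i-Q_i\|_1\le K\sqrt{5R}.$$

Define the new biases by

$$e^{\hat b_i}=\pi_i\big/\,\mathbb Ee^{x\cdot z_i-\bar f(x)}.$$

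Relative to the Gaussian law of $x$, the $x$-marginal of $\pi_i\nu_i$ has density $\bar a_i=\mathbb E_ga_i$. That of $\pi_iQ_i$ has density $c_i=e^{\hat b_i+x\cdot z_i-\bar f}$. Thus $\xi=\sum_i|c_i-\bar a_i|$ satisfies $\mathbb E\xi\le K\sqrt{5R}$.

Now $\sum_ic_i=\hat Ze^{-\bar f}$ is within $\xi$ of 1. It follows that $\min\{1,|\log\hat Z-\bar f|\}\le2\xi$. It also follows that $\sum_i|\hat a_i-\bar a_i|\le2\xi$, so $|\hat o-\mathbb E_go|\le2\xi$. With (1) and (2), the error is at most $4K\sqrt{5R}+3\sqrt R\le12K\sqrt R$. □

**Theorem 2.** We use Nazarov's inequality (Chernozhukov et al., 2017, Theorem 1). If $M$ is the maximum of at most $m$ jointly Gaussian variables, with arbitrary means and standard deviations at least $G$, then $M$ lies in a given interval of length $\ell$ with probability at most $\ell(\sqrt{2\log m}+2)/G$.

*Step 1: discard long keys.* Put $G=KW^2$ and $c=\mathbb E\log Z$. Since $\operatorname{Var}\log Z\le K^2\le W$ and $W\ge1$, we have $|\log\hat Z-c|\le2W$ outside an event of probability $\varepsilon+1/W$.

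Let $M$ be the largest logit among slots with key norm above $G$, if there are any. Nazarov's inequality gives $\mathbb P(c-4W<M\le c+2W)\le C/W$. Outside these two events, $M\le c-4W$, because $M\le\log\hat Z$. Since $m\le e^W$, the long slots then hold at most a fraction $e^{-W}$ of $\hat Z$.

Deleting them leaves a merge with mass error $\varepsilon'\le C(\varepsilon+1/W)$. If no slot remains, then $\varepsilon+1/W$ is bounded below and the claim is trivial. We now work with the reduced merge.

*Step 2: shifted queries remain typical.* Let $h_i=y_i/K^2$. A shift by $\pm h_i$ changes every original logit by at most 1. Under the joint law of $(q,i)$, the density of $q\pm h_i$ relative to $\gamma$ at a point $x$ is therefore

$$\sum_ia_i(x\mp h_i)\frac{\gamma(x\mp h_i)}{\gamma(x)}\le e^2\exp\Big(\max_i|x\cdot h_i|\Big).$$

The maximum is 1-Lipschitz and has Gaussian mean at most $\sqrt{2\log(2n)}/K\le\sqrt2$. So the density is bounded in $L^2(\gamma)$ by an absolute constant.

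Let $\phi=\min\{1,|\log(\hat Z/Z)|\}$ and $D=\phi(q)+\phi(q+h_i)+\phi(q-h_i)$. Cauchy–Schwarz gives $\mathbb ED\le C\sqrt{\varepsilon'}$.

*Step 3: compare responses.* Define

$$S=\frac{Z(q+h_i)+Z(q-h_i)}{2Z(q)}=\sum_ua_u(q)\cosh\frac{y_i\cdot y_u}{K^2}\le\cosh1,$$

and define $\hat S$ in the same way from $\hat Z$. With probability at least $1-m\beta$, every slot has $|\hat k_j\cdot h_i|\le\theta$, and then $\hat S\le\cosh\theta$. If $D<1$, then $S\le e^D\hat S$. As $S$ is bounded,

$$\mathbb E(S-1)\le C(\theta^2+m\beta+\sqrt{\varepsilon'}).$$

Finally, $\cosh x-1\ge x^2/2$ gives $\mathbb E(S-1)\ge R^2/(2K^4)$. □

**Corollary 1.** The claim is trivial unless $\varepsilon\le K^{-2}$. Let $r=\lceil m/\varepsilon^5\rceil$, and let $\Pi$ project onto the remaining eigenvectors. Their eigenvalues are at most $K^2/r$, so Chebyshev's inequality gives $\beta\le W^4/(r\theta^2)$. Take $W=1/\varepsilon$ and $\theta=\varepsilon^{1/4}$. Theorem 2 gives $R\le CK^2\varepsilon^{1/4}$, and Theorem 1 finishes the proof. □

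**Theorem 3.** Let $h=\log(\hat Z/Z)$ and $u=\tanh h$. The Hessians of both log-masses are covariance matrices of trace at most $K^2$. Hence $|\nabla u|\le2K$ and $\|\nabla^2u\|_F\le6K^2$. Also $\mathbb Eu^2\le\varepsilon$.

Let $u_\ell$ be the Hermite components of $u$. Cauchy–Schwarz gives

$$\mathbb E|\nabla u|^2=\sum_\ell\ell\|u_\ell\|_2^2\le\|u\|_2\big(\mathbb E\|\nabla^2u\|_F^2+\mathbb E|\nabla u|^2\big)^{1/2}\le C(1+K^2)\sqrt\varepsilon .$$

On $\{|h|\le1\}$ we have $|\nabla h|\le\cosh^2(1)|\nabla u|$. The complement has probability at most $\varepsilon$, and $|\nabla h|\le2K$ everywhere. So $\mathbb E|\nabla h|^2\le C(1+K^2)\sqrt\varepsilon$.

Given $q$, draw a retained token $j$ from the merged attention, and let $p$ be its marginal law. Apply Lemma 1 to both caches. All keys have norm $K$, so

$$\mathbb E[q\cdot k_j]=K^2-\mathbb E|\bar k+\nabla h|^2\ge\mathbb E[q\cdot k_i]-C(1+K^2)\varepsilon^{1/4}. \tag{3}$$

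The Gibbs variational inequality, followed by Jensen's inequality, gives

$$\mathbb E[q\cdot k_j]-I(q;j)\le\mathbb E\log\sum_jp_je^{q\cdot k_j}=\mathbb E\log Z+\mathbb E\log\sum_jp_ja_j\le\mathbb E\log Z+\log\max_i\pi_i .$$

Combine this with (3), using $I(q;j)\le\log m$ and $\mathbb E[q\cdot k_i]-\mathbb E\log Z=-H$. □

**The gap curve (§6).** Let $|t-u|=\lceil n^{1-s}\rceil$ and split $k_t-k_u$ into three orthogonal parts. By (P2), the part outside $\Pi_{s-\delta}$ has norm $o(1)$. By (P1) and (P3), the part inside $\Pi_{s+\delta}$ has squared norm $(2V(s+\delta)+o(1))L$. The remaining part has squared norm at most $4(V(s-\delta)-V(s+\delta)+o(1))L$. Let $\delta\to0$. □

### A.1 Proof of Theorem 4

Write $J=L-H\in[0,L]$, and let $R(s)$ be the overlap of $\Pi_s$. As before, $t$ and $t'$ are drawn independently from $a(q)$. The letter $c$ denotes positive constants.

**Lemma 2** (Stationarity). *We have $\max_t\pi_t\le CL/n$. Consequently $I\ge J-\log(CL)$. For each fixed $\delta>0$,*

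$$\mathbb P\big(|\log(na_t(q))-J|>\delta L\big)=O(n^{-c}).$$

*Proof.* Extend $X_t=q\cdot k_t$ to a stationary Gaussian process on $\mathbb Z$, adding coordinates to $q$ if needed. This process is also invariant under reflection.

Put $N=\lceil n/2\rceil$, $S_r=\sum_{u=r}^Ne^{X_u}$ and $p=\mathbb E[e^{X_1}/S_1]$. Every position is an endpoint of $N$ consecutive positions in $[n]$, so $\pi_t\le p$. Shorter windows give $p\le\mathbb E[e^{X_r}/S_r]$ for all $r\le N$. Since $e^{X_r}/S_r\le\log(S_r/S_{r+1})$ for $r<N$,

$$Np\le1+\mathbb E\log(S_1/S_N)\le1+L+K^2/2 .$$

This bounds $\pi_t$. The bound on $I$ follows because $I$ is the entropy of $\pi$ minus $H$.

Next let $a_t^+=e^{X_t}/\sum_{|u-t|<n}e^{X_u}\le a_t$. Neither $p^+=\mathbb Ea_t^+$ nor $\mu^+=\mathbb E[a_t^+X_t]/p^+$ depends on $t$. Let $Z_-$ and $Z_+$ be the masses of the two adjacent windows of length $n$. The logarithms of $Z_-$, $Z$ and $Z_+$ have equal means and standard deviations at most $K$. By Jensen's inequality,

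$$np^+\ge\mathbb E\frac{Z}{Z_-+Z+Z_+}\ge\tfrac13e^{-3K}.$$

So the law $a_t^+\gamma/p^+$ has density at most $\pi_t/p^+\le e^{O(\sqrt L)}$ relative to $\nu_t$.

Under $\nu_t$, the variable $X_t$ is subgaussian with variance parameter $K^2$. A change of measure with density at most $e^D$ moves its mean by at most $K\sqrt{2D}$. Hence $\mathbb E[X_t\mid t]=\mu^++O(L^{3/4})$, uniformly in $t$. Concentration of $X_t$ under each $\nu_t$, and of $\log Z$ under $\gamma$, now gives the stated tail for $\log a_t=X_t-\log Z$, whose mean is $-H$. □

**Intervals.** Fix $s$ and $\delta>0$. Cut $[n]$ into at most $n^{s+\delta}+1$ intervals of diameter at most $n^{1-s-\delta}$. Let $\tilde z_t$ be the value of $z^s$ at the first position of the interval containing $t$. By (P2),

$$\omega(q)=\max_t|q\cdot(z_t^s-\tilde z_t)|\quad\text{satisfies}\quad\mathbb E\omega\le Kn^{-\delta}\sqrt{2\log(2n)}\to0. \tag{4}$$

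**Lemma 3** (Information bound). *$\limsup J/L\le\alpha$.*

*Proof.* Write $q=(x,g)$ with $g=\Pi_sq$, and let $B$ be the interval containing $t$. Since $x$ and $g$ are independent,

$$I=I(g;t)+I(x;t\mid g)\le I(g;t\mid x)+\log(n^{s+\delta}+1)+I(x;t\mid g,B).$$

For fixed $x$, apply Lemma 1 to the keys $y_t^s$ with biases $x\cdot z_t^s$. This bounds the first term by $(V(s)/2+o(1))L$.

Given $(x,g,B)$, the law of $t$ is within a factor $e^{2\omega}$ of the law on $B$ proportional to $e^{g\cdot y_t^s}$. The latter does not depend on $x$, so the last term is at most $2\mathbb E\omega=o(1)$.

By Lemma 2, $\limsup J/L\le\Phi(s)+\delta$ for all $s$ and $\delta$. Also $J\le L$. □

The next lemma is the main step. If the overlap is small at scale $s$, an attended token needs an exceptionally large logit in the range of $\Pi_s$. When $\Phi(s)$ exceeds the limit of $J/L$, two nearby tokens are unlikely to both have one.

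**Lemma 4** (Exclusion). *Suppose $J/L\to\iota$ along a subsequence, and $\Phi(s)\ge\iota+8\delta$ with $\delta>0$. Along that subsequence,*

$$\mathbb P\big(|t-t'|\le n^{1-s+2\delta}\big)\le CR(s)/L+O(n^{-c}).$$

*Proof.* Write $y=y^s$, $V=V(s)$ and $e_t=\mathbb E[\Pi_s\bar k\mid t]$. Then

$$\mathbb E|e_t|^2\le\mathbb E|\Pi_s\bar k|^2=\mathbb E[y_t\cdot y_{t'}]\le R(s).$$

Call $t$ *regular* if $K|e_t|\le\delta L$. By Markov's inequality, $t$ is irregular with probability at most $CR(s)/L$. For regular $t$ and every position $u$, Lemma 1 gives

$$\big|\mathbb E[q\cdot y_u\mid t]-y_t\cdot y_u\big|\le\delta L. \tag{5}$$

Call $u$ *active* at $q$ if

$$a_u(q)\le n^{\iota-1+\delta}\qquad\text{and}\qquad q\cdot y_u\ge(V-2\delta)L .$$

Use Lemma 2 for the first condition. For the second, use (5) with $u=t$, together with (P1) and concentration. It follows that $t$ is inactive with probability at most $CR(s)/L+O(n^{-c})$. The same holds for $t'$, since $(q,t')$ has the same law as $(q,t)$. Moreover, $\mathbb P(y_t\cdot y_{t'}>\delta L)\le R(s)/(\delta L)$.

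It remains to treat regular $t$ and active $t'=u$ with $y_t\cdot y_u\le\delta L$. For such a pair of positions, (5) and the subgaussian bound give

$$\mathbb P\big(q\cdot y_u\ge(V-2\delta)L\mid t\big)\le\exp\big(2\delta L+\tfrac12|y_u|^2-(V-2\delta)L\big)=n^{-V/2+4\delta+o(1)}.$$

Therefore

$$\mathbb P(t'=u,\ u\text{ active}\mid t)=\mathbb E[a_u\mathbf 1_{u\text{ active}}\mid t]\le n^{\iota-1-V/2+5\delta+o(1)}.$$

At most $3n^{1-s+2\delta}$ positions $u$ are within the stated distance of $t$. Their total is at most $n^{\iota-\Phi(s)+7\delta+o(1)}\le n^{-\delta+o(1)}$. □

**Locating the transition.** Work along a subsequence with $J/L\to\iota$. By (P3), for $s\ge\delta$,

$$R(s-\delta)\le K^2\,\mathbb P\big(|t-t'|\le n^{1-s+2\delta}\big)+O(L^{-4}).$$

Suppose $\Phi>\iota$ on $[s_0,s_1]$. By continuity, Lemma 4 applies throughout this interval with one small $\delta$. A fixed number of steps gives

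$$R(s_0)\le CR(s_1)+O(L^{-4}). \tag{6}$$

We also have two boundary estimates:

$$\Phi(0)>\iota\ \Longrightarrow\ R(0)\ge cL,\qquad\qquad \iota<1\ \Longrightarrow\ R(1)=O(L^{-4}). \tag{7}$$

The first holds for large $n$ by Lemma 4 at $s=0$, where the probability equals 1. For the second, take $\delta<(1-\iota)/2$. Lemma 2 gives

$$\mathbb P(|t-t'|\le n^\delta)\le3n^{\delta}n^{\iota-1+\delta}+O(n^{-c}),$$

and (P3) handles the remaining pairs.

If $\iota<\alpha$, then (6) applies on $[0,1]$ and contradicts (7). With Lemma 3, this proves

$$J/L\to\alpha. \tag{8}$$

We may now use (6) and (7) along the whole sequence, with $\iota=\alpha$. In case 3 set $s_*=1$. In cases 2 and 3 we obtain

$$R(s)=O(L^{-4})\ \text{ for }s>s_*,\qquad\qquad R(s)\ge cL\ \text{ for }s<s_*\text{ and large }n. \tag{9}$$

**Fixed keys.** Theorem 3, Lemma 2 and (8) give $\log m\ge(\alpha-o(1))L$ whenever the mass error vanishes.

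For the upper bound, draw $m=\lceil n^{\alpha+2\delta}\rceil$ uniform positions $t_1,\dots,t_m$. Let $T(q)$ be the attention on tokens with $na_t>n^{\alpha+\delta}$. By Lemma 2 and (8), $\mathbb ET\to0$. For fixed $q$ and vectors $|w_t|\le1$, remove those tokens and bound the variance of the rest. This gives

$$\mathbb E_{\rm draws}\Big|\frac nm\sum_{r=1}^ma_{t_r}w_{t_r}-\sum_ta_tw_t\Big|\le2T(q)+n^{-\delta/2}.$$

Taking $w_t=1$ and $w_t=v_t$ shows that $\hat Z/Z\to1$ and $\hat o-o\to0$ in probability. This proves part 1.

**Free keys: upper bound.** In case 3, keep the cache. In case 2, take $s>s_*$. By (9) and Theorem 1, replacing $k_t$ by $z_t^s$, with new biases, has error $O(L^{-3/2})$.

Next replace $z_t^s$ by $\tilde z_t$. This changes the log-mass by at most $\omega$ and the output by at most $e^{2\omega}-1$. Both vanish in probability by (4). Each interval now has a single key and merges exactly. The result has at most $n^{s+\delta}+1$ slots. Let $s\downarrow s_*$ and $\delta\downarrow0$.

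**Free keys: lower bound.** Take $s<s_*$. Suppose that, along a subsequence, merges with $m\le n^{s-2\delta}$ slots have vanishing mass error. Enlarge $K$ so that $\log(3n)\le K^2=O(L)$. We apply Theorem 2 to $\Pi_s$ with $W=K^2$ and fixed $\theta$.

For $|z|\le K^5$, let $A=\{t:z\cdot y_t^s>\theta K^2\}$. Choose a maximal subset of $A$ whose points are at least $n^{1-s+\delta}$ apart, and let $N$ be its size. Sum the defining inequality over this subset. Cauchy–Schwarz and (P3) give

$$N^2\theta^2K^4\le K^{10}\big(NK^2+CN^2L^{-4}\big).$$

Since $K^{10}L^{-4}=O(L)=o(K^4)$, we get $N=O(L^4)$. By maximality, $|A|\le3Nn^{1-s+\delta}$. The same holds for $-z$. Lemma 2 then gives $\beta=O(L^5n^{-s+\delta})$, so $m\beta\to0$.

Theorem 2 yields $\limsup(R(s)/K^2)^2\le C\theta^2$ for every $\theta$, with $C$ absolute. Hence $R(s)=o(L)$ along the subsequence, contradicting (9). Let $s\uparrow s_*$ and $\delta\downarrow0$. This proves parts 2 and 3. □

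### A.2 Rotary frequencies and drift

**Proposition 1.** Let $\Pi_s$ project onto the contextual coordinates and the planes $j<(1-s)F$. Stationarity is immediate, and (P1) is a Riemann sum. The other planes have $\theta_j\le n^{s-1}$, which gives (P2).

For (P3), let $n^{1-s+\delta}\le\Delta\le n$. The inner product at distance $\Delta$ is

$$\frac LF\sum_{j<(1-s)F}\psi(j/F)\cos(\Delta\theta_j).$$

By Abel summation, it suffices to prove

$$\sum_{j<j_0}\cos(\Delta\theta_j)=O(FL^{-5})\qquad\text{uniformly over integers }j_0\le\lceil(1-s)F\rceil. \tag{10}$$

*Case (a).* Put $M=F/L$ and $\phi(x)=\Delta e^{-x/M}/(2\pi)$. Split the sum into $O(L)$ pieces of length at most $M$. On each piece, $\phi$ lies between some $X$ and $eX$, with $n^\delta/(2\pi)\le X\le n$, and $|\phi^{(k)}|=\phi/M^k$.

If $X\le\sqrt M$, use the Kusmin–Landau inequality (Graham and Kolesnik, 1991, Theorem 2.1). It states that $\sum e^{2\pi i\phi(j)}=O(1/\lambda)$ when $\phi'$ is monotone and stays at distance at least $\lambda$ from the integers. The piece contributes $O(M/X)=O(Mn^{-\delta})$.

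Otherwise choose $k\ge2$ with $\lambda=XM^{-k}\in(M^{-3/2},M^{-1/2}]$. Here $k=O(1+1/\kappa)$. Van der Corput's test (Titchmarsh, 1986, Theorems 5.9, 5.11 and 5.13) applies when $|\phi^{(k)}|\asymp\lambda$ on an interval of length at most $M$. With $Q=2^{k-1}$, it bounds the sum by

$$O\big(M\lambda^{1/(2Q-2)}+M^{1-2/Q}\lambda^{-1/(2Q-2)}\big).$$

This is $O(M^{1-c})$, since $2/Q>3/(4Q-4)$. In both situations the piece contributes $O(Mn^{-c})$, which proves (10).

*Case (b).* The sum in (10) has mean

$$\frac FL\int_{\Delta n^{-j_0/F}}^{\Delta}\frac{\cos x}{x}\,dx=O(Fn^{-\delta}).$$

By Hoeffding's inequality, it deviates from its mean by more than $FL^{-5}$ with probability at most $2\exp(-F/(2L^{10}))$. We have $F/L^{10}\ge\max\{L^2,F^{1/6}\}$. A union bound over the at most $nF$ pairs $(\Delta,j_0)$ is therefore summable in $n$. The Borel–Cantelli lemma gives (10) almost surely, simultaneously for all $s$ and $\delta$. □

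**Proposition 2.** By convexity and Lemma 1,

$$\mathbb E\log Z(\lambda q)-\mathbb E\log Z(q)\ge(\lambda-1)\,\mathbb E[q\cdot\bar k]\ge2(\lambda-1)I .$$

For the merge, $\log\hat Z(\lambda q)-\log\hat Z(q)\le(\lambda-1)\max_jq\cdot\hat k_j$. This maximum has mean at most $r\sqrt{2\log m}$. Subtract the two bounds. □

**Corollary 2.** Here $K^2=(2\alpha+o(1))L$. Lemma 2 and (8) give $I\ge(\alpha-o(1))L$. With $r=K$, the right side of Proposition 2 is at least

$$2(\lambda-1)\big(\alpha-\sqrt{\alpha\alpha'}-o(1)\big)L .$$

The function $\log(Z/\hat Z)$ is $2K$-Lipschitz, so its standard deviation is $O(\sqrt L)$ under both query laws. Under the original law it tends to zero in probability, so its mean there is $O(\sqrt L)$. Under the drifted law, its mean is therefore at least the displayed quantity, and Chebyshev's inequality completes the proof. □
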